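\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
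\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Permutation-Invariant Embeddings into $\ell_1$\\ with Optimal Logarithmic Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study permutation-invariant embeddings of clouds of $n$ points in $\R^d$, where two clouds are compared by the cost of a cheapest matching (the earth mover's, or $1$-Wasserstein, distance). The known distortion bounds for embeddings into $L_1$ are either polynomial in $n$, or apply only to points on a bounded grid $[\Delta]^d$ and grow with $\Delta$. We construct an embedding into $L_1$ with distortion at most $1+15\ln n$, in every dimension and with no restriction on the points. By a recent lower bound of Gartland and Ostrovskii, this order is optimal for every $d\geq2$. This settles a problem of Indyk, and removes the factor $\log(d\Delta)$ from a theorem of Andoni, Indyk and Krauthgamer. The embedding selects one random point of the cloud, by a rule which couples all pairs of clouds almost optimally at the same time. Finally, we show that distortion $O(\log n)$ is also attained, on the whole space of clouds, by a map with polynomially many coordinates that can be evaluated in polynomial time.
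\end{abstract}

\section{Introduction}

A cloud of $n$ points in $\R^d$ is stored as a matrix $\X\in\R^{n\times d}$ whose rows $\x_1,\dots,\x_n$ come in an arbitrary order. A natural distance between two clouds is the matching cost
\begin{equation}\label{eq:dist}
  \dist(\X,\Y):=\min_{\sigma\in S_n}\sum_{i=1}^n\norm{\x_i-\y_{\sigma(i)}}_1 .
\end{equation}
Methods for searching, clustering and learning expect vectors as input. One therefore looks for a map $f$ from $\R^{n\times d}$ to a normed space with the following properties.
\begin{enumerate}
  \item \emph{Small distortion.} For all $\X,\Y$,
  \[
    C_1\cdot\dist(\X,\Y)\leq\norm{f(\X)-f(\Y)}\leq C_2\cdot\dist(\X,\Y),
  \]
  and the distortion $C_2/C_1$ is small. In particular, $f$ is permutation-invariant and separates orbits.
  \item \emph{Small embedding dimension.} The number of coordinates of $f$ is polynomial in $n$ and $d$.
  \item \emph{Efficient computability.} The time needed to evaluate $f$ is polynomial in $n$ and $d$.
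\end{enumerate}

For $d=1$, sorting is an isometry into $\ell_1^n$. For $d>1$, a popular approach is to sort several one-dimensional projections \cite{BHS,CCO}. Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{DWTLB} analyzed this approach for the quotient of the Frobenius norm. They obtained distortion $O(n^2)$, proved that sorted projections cannot do better than $\Omega(\sqrt n)$, and asked what can be achieved for other norms and by other embeddings.

In this paper we answer this question for the quotient \eqref{eq:dist} of the $\ell_1$ norm, with values in $\ell_1$: among all embeddings, the best possible distortion is $\Theta(\log n)$, and it can be attained together with requirements 2 and 3. The same is true if the points are compared in the Euclidean norm. The target $\ell_1$ is the natural one here. It supports fast nearest neighbor search, whereas a Euclidean target forces distortion at least $\sqrt n$ even for $d=1$, because the clouds $\{3i+b_i\}_{i=1}^n$ with $b\in\{0,1\}^n$ form a Hamming cube \cite{Enflo}.

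\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$ and $\one:=(1,\dots,1)\in\R^d$. From now on, $\norm{\cdot}$ is the entrywise $\ell_1$ norm of a vector or array, and distances and diameters in $\R^d$ refer to this norm. We identify a matrix with the multiset of its rows, and points of multisets are always counted with multiplicity. The sum of the rows of $\X$ is $\Sigma\X$. We write $\dist_p$ for the distance \eqref{eq:dist} with the $\ell_p$ norm in place of the $\ell_1$ norm.

The empirical measure of $\X$ is $\mu_\X:=\frac1n\sum_i\delta_{\x_i}$. The $1$-Wasserstein distance $\mathrm W_1(\mu,\nu)$ is the minimum of $\int\norm{\x-\y}\dd\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. By Birkhoff's theorem, $\dist(\X,\Y)=n\,\mathrm W_1(\mu_\X,\mu_\Y)$. By Kantorovich duality, $\dist$ does not change when the same points are added to both clouds.

For a metric space $\calM$, we let $c_1(\calM)$ be the infimum of the distortions of its embeddings into $L_1$ spaces. Constants implied by $\lesssim$, $O$, $\Omega$ and $\Theta$ are absolute, and $\widetilde O(\log n)$ hides powers of $\log\log n$.

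\subsection{Preliminaries and Roadmap}

Estimating $c_1$ for $n$-point subsets of the plane is a problem of Indyk \cite[Problem~2.17]{MN}. If the points lie on a grid $[\Delta]^d$, random trees give distortion $O(d\log\Delta)$ \cite{Charikar,IT}. In high dimension, the best bound known to us is the following.

\begin{theorem}[Andoni, Indyk and Krauthgamer \cite{AIK}]\label{thm:AIK}
The $n$-point subsets of $[\Delta]^d$, with the distance \eqref{eq:dist}, embed into $\ell_1$ with distortion $O(\log n\cdot\log(d\Delta))$.
\end{theorem}

These bounds pay for every scale between $1$ and $\Delta$, so they give nothing on all of $\R^{n\times d}$. Even on the cube $\{0,1\}^n$, Theorem~\ref{thm:AIK} gives only $O(\log^2n)$. In the plane, Ba\v{c}kurs and Indyk \cite{BI} obtained distortion $O(\log n)$ for the target $\ell_{1-\varepsilon}$, which is not a normed space. For the target $L_1$, the bounds independent of $\Delta$ that we know of are polynomial in $n$; see \cite{CCO}.

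In the other direction, Khot and Naor \cite{KN} proved a lower bound of order $d$ for measures on $\{0,1\}^d$, and Naor and Schechtman \cite{NS} proved one of order $\sqrt{\log k}$ for measures on a $k\times k$ grid. The latter was recently made sharp.

\begin{theorem}[Gartland and Ostrovskii \cite{GO}]\label{thm:GO}
The space of all probability measures on $\{0,\dots,k\}^2$, with the distance $\mathrm W_1$, satisfies $c_1\gtrsim\log k$.
\end{theorem}

What has been missing is a matching upper bound in terms of the number of points. We prove it in Section~\ref{sec:distortion}. Section~\ref{sec:dimension} gives the finite-dimensional embedding, and Section~\ref{sec:applications} contains two applications.

\subsection{Main Results}

\begin{table}
\centering
\begin{tabular}{|l|l|l|l|}\hline
Points in & Target & Distortion & Source\\\hline
$[\Delta]^d$ & $\ell_1$ & $O(d\log\Delta)$ & \cite{Charikar,IT}\\\hline
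$[\Delta]^d$ & $\ell_1$ & $O(\log n\cdot\log(d\Delta))$ & \cite{AIK}\\\hline
$\R^d$ & $L_1$ & $1+15\ln n$ & Thm.~\ref{thm:main}\\\hline
$\R^d$ & $\ell_1^M$, $M=(nd)^{O(1)}$ & $O(\log n)$ & Thm.~\ref{thm:finite}\\\hline
$\R^d$, $d\geq2$ & $L_1$ & $\Omega(\log n)$ & \cite{GO} and Thm.~\ref{thm:sharp}\\\hline
\end{tabular}
\caption{Distortion bounds for clouds of $n$ points under the matching distance.}
\label{tab:summary}
\end{table}

Our results are listed below and compared with earlier ones in Table~\ref{tab:summary}.
\begin{enumerate}
  \item We give a rule for selecting a uniformly distributed row $\xi(\X)$ of every cloud, with the same randomness for all clouds, such that
  \[
    \dist(\X,\Y)\leq n\,\E\norm{\xi(\X)-\xi(\Y)}\leq(1+15\ln n)\dist(\X,\Y)
  \]
  (see Theorem~\ref{thm:main}). Thus $\X\mapsto n\,\xi(\X)$ is an embedding into $L_1$. The bound extends to weighted clouds, and to every ground metric that embeds into $L_1$ (see Corollaries~\ref{cor:weights} and~\ref{cor:metric}).
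  \item Together with Theorem~\ref{thm:GO}, this shows that the optimal distortion for $\dist_p$ is $\Theta(\log n)$, uniformly in $d\geq2$ and $p\in[1,2]$ (see Theorem~\ref{thm:sharp}). The case $d=2$ is Indyk's problem.
  \item We construct a map $f:\R^{n\times d}\to\ell_1^M$ with distortion $O(\log n)$ whose dimension and evaluation time are polynomial in $n$ and $d$ (see Theorem~\ref{thm:finite}). The guarantee holds for all pairs of clouds simultaneously.
  \item As a consequence, near neighbor search for the earth mover's distance is possible with approximation $O(\log n)$ by data-independent hashing. Also, persistence diagrams with $n$ points embed into $L_1$ with distortion $O(\log n)$ (see Section~\ref{sec:applications}).
\end{enumerate}

\subsection{Related work}

\paragraph{Quadtrees with true distances.}
Backurs, Dong, Indyk, Razenshteyn and Wagner \cite{BDIRW} showed that a quadtree matching has a better guarantee when its cost is measured in the original metric rather than in the tree. The work closest to ours is that of Chen, Jayaram, Levi and Waingarten \cite{CJLW}. They weight the edges of a quadtree by average distances within cells and obtain an $\widetilde O(\log n)$ approximation. We take from them the idea that the average distance in the cell of a point is paid for by the decrease in the number of points in that cell; Lemma~\ref{lem:harmonic} is a continuous-time form of it. Their weights depend on both clouds, so the result is an estimator and not an embedding. Jayaram, Waingarten and Zhang \cite{JWZ} built on it to obtain hash functions with approximation $\widetilde O(\log n)$ that depend on the data set. Telescoping logarithms of local cardinalities go back at least to \cite{FRT}.

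\paragraph{Simultaneous couplings.}
Charikar \cite{Charikar} observed that the rounding scheme of Kleinberg and Tardos \cite{KT} samples from all measures on a finite metric space at once while approximately preserving $\mathrm W_1$. Li and Anantharam \cite{LA} studied such couplings systematically, using a coarse-to-fine sequence of exponential races. Our selection rule is of this type. What is new is a bound that depends only on the number of points in a cloud, and not on the ambient space or on the number of clouds.

\paragraph{Sliced Wasserstein distances.}
Sorted projections discretize the sliced Wasserstein distance. For general measures on a bounded set, this distance is only H\"older equivalent to $\mathrm W_1$; see \cite{NWS} for nearly sharp comparisons.

\section{Lipschitz Distortion Bounds}\label{sec:distortion}

\subsection{Random Partitions}

A \emph{wall} is a hyperplane $\{\x\in\R^d: x_k=s\}$. We identify it with $(k,s)\in[d]\times\R$ and give the set of walls the Lebesgue measure. The walls separating $\x$ from $\y$ then have measure $\norm{\x-\y}$.

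Take a Poisson process of unit intensity on $[d]\times\R\times(0,\infty)$, and regard its points as walls with birth times. The walls born up to time $\lambda$ cut $\R^d$ into a partition $\calQ(\lambda)$ into half-open boxes, which we call \emph{cells}. Two distinct points $\x,\y$ are first separated at an exponentially distributed time of rate $\norm{\x-\y}$. With $U$ independent of the walls and uniform on $[0,1]$, set
\[
  \lambda_j:=4^{j+U},\qquad\calP_j:=\calQ(\lambda_j),\qquad j\in\Z .
\]
The cells of $\calP_j$ have \emph{level} $j$. Each is a \emph{child} of the cell of level $j-1$ that contains it. Almost surely, a given finite set lies in one cell at all sufficiently low levels, and its distinct points lie in distinct cells at all sufficiently high levels.

Let $S$ be a finite multiset that contains $\x$ with multiplicity $k\geq1$. Let $S_\lambda$ be the part of $S$ in the cell of $\calQ(\lambda)$ containing $\x$, and put
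\[
  \rho_{S,\x}(\lambda):=\frac1{\abs{S_\lambda}}\sum_{\z\in S_\lambda}\norm{\z-\x},
  \qquad \Lambda(S,\x):=\ln\frac{\abs S}{k}.
\]

\begin{lemma}\label{lem:harmonic}
We have $\int_0^\infty\E\,\rho_{S,\x}(\lambda)\dd\lambda\leq\Lambda(S,\x)$.
\end{lemma}

\begin{proof}
The process $S_\lambda$ is a Markov chain with finitely many states. Each of its points $\z$ is removed at rate $\norm{\z-\x}$, possibly together with others. A jump that removes $i$ out of $m$ points lowers $\ln\abs{S_\lambda}$ by at least $i/m$. Hence
\[
  \frac{\mathrm d}{\mathrm d\lambda}\,\E\ln\abs{S_\lambda}\leq-\E\,\rho_{S,\x}(\lambda).
\]
The claim follows by integration, since $k\leq\abs{S_\lambda}\leq\abs S$.
\end{proof}

The next quantity will control the cost of moving $\x$ to another point $\x'$. Let $J(\x,\x')$ be the set of levels at which $\x$ and $\x'$ lie in different cells, and define
\[
  R(S,\x,\x'):=\sum_{j\in J(\x,\x')}\bigl(\rho_{S,\x}(\lambda_{j-1})+\rho_{S,\x}(\lambda_j)\bigr).
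\]

\begin{lemma}\label{lem:crossing}
We have $\E\,R(S,\x,\x')\leq\frac5{\ln4}\,\Lambda(S,\x)\,\norm{\x-\x'}$.
\end{lemma}

\begin{proof}
Write $\bar\rho_S:=\E\,\rho_{S,\x}$. For a wall $H$, let $S^H$ be the part of $S$ on the same side of $H$ as $\x$. Adding $H$ to the process with birth time $\tau$ turns $\rho_{S,\x}(\lambda)$ into $\rho_{S^H,\x}(\lambda)$ if $\tau\leq\lambda$, and leaves it unchanged otherwise.

Condition on $U$. The indicator of $j\in J(\x,\x')$ is at most the number of walls that separate $\x$ from $\x'$ and are born by time $\lambda_j$. By Mecke's formula (Appendix~\ref{app}) and $\lambda_j-\lambda_{j-1}=3\lambda_{j-1}$, the expected contribution of level $j$ to $R$ is at most
\[
  \int\Bigl(\lambda_j\bar\rho_{S^H}(\lambda_j)+\lambda_{j-1}\bar\rho_{S^H}(\lambda_{j-1})+3\lambda_{j-1}\bar\rho_S(\lambda_{j-1})\Bigr)\dd H .
\]
The integral is over the walls separating $\x$ from $\x'$, which have measure $\norm{\x-\x'}$. For every measurable $\phi\geq0$, averaging over $U$ gives
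\[
  \E\sum_{j\in\Z}\lambda_j\phi(\lambda_j)=\frac1{\ln4}\int_0^\infty\phi(\lambda)\dd\lambda .
\]
We now sum over $j$ and apply Lemma~\ref{lem:harmonic} to $S$ and to $S^H$, noting that $\Lambda(S^H,\x)\leq\Lambda(S,\x)$.
\end{proof}

\subsection{Upper Distortion Bounds Based on a Random Selection Rule}

Attach to each cell $u$ of each level an independent exponential random variable $E_u$ of mean one, its \emph{clock}. Given a finitely supported probability measure $\mu$, perform the following walk. Start in a cell that contains the support of $\mu$. From the current cell, move to the child $u$ with $\mu(u)>0$ that minimizes $E_u/\mu(u)$. After finitely many steps the current cell contains a single atom of $\mu$, which we call $\xi(\mu)$.

The result does not depend on the starting cell. Given the partitions, the walk moves from $v$ to its child $u$ with probability $\mu(u)/\mu(v)$. Hence $\xi(\mu)$ has law $\mu$. We abbreviate $\xi(\X):=\xi(\mu_\X)$.

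\begin{theorem}\label{thm:main}
Let $n,d$ be natural numbers. For all $\X,\Y\in\R^{n\times d}$,
\[
  \dist(\X,\Y)\leq n\,\E\norm{\xi(\X)-\xi(\Y)}\leq(1+15\ln n)\dist(\X,\Y).
\]
In particular, $(\R^{n\times d}/S_n,\dist)$ embeds into $L_1$ with distortion at most $1+15\ln n$.
\end{theorem}

\begin{proof}
The first inequality holds because $(\xi(\X),\xi(\Y))$ is a coupling of $\mu_\X$ and $\mu_\Y$. For the second, let $\X$ and $\X'$ consist of a common multiset $Z$ of $n-1$ points together with $\x$ and $\x'\neq\x$, respectively. We will show that
\begin{equation}\label{eq:onemove}
  n\,\E\norm{\xi(\X)-\xi(\X')}\leq\Bigl(1+\frac{10}{\ln4}\bigl(\Lambda(\X,\x)+\Lambda(\X',\x')\bigr)\Bigr)\norm{\x-\x'}.
\end{equation}
Since $\Lambda\leq\ln n$ and $20/\ln4<15$, the theorem then follows by moving the rows one at a time along an optimal matching.

Condition on the partitions, so that only the clocks are random. Let $m_u$ be the number of rows of $\X$ in a cell $u$, and write $\rho_j:=\rho_{\X,\x}(\lambda_j)$. Let $v$ be the cell of highest level containing both $\x$ and $\x'$. The counts of $\X$ and $\X'$ differ only in proper descendants of $v$. The two walks therefore give the same result unless they both pass through $v$. This event has probability $m_v/n$ and is independent of the clocks below $v$. If $m_v=1$, the results are then $\x$ and $\x'$.

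Suppose that $m_v\geq2$. We start the walks at $v$ and compare each of them with a third walk, for the multiset $Z$, which uses the same clocks. Adding $\x$ to $Z$ only raises the counts of the cells containing $\x$. So the walks for $\X$ and $Z$ can part in only one way: at a cell $w\ni\x$ of some level $j-1$, with $j\in J(\x,\x')$ and $m_w\geq2$, the walk for $\X$ moves to the child $u\ni\x$, and the walk for $Z$ moves to another child $u'$. If they never part, their results agree.

The walk for $Z$ reaches $w$ from $v$ with probability $(m_w-1)/(m_v-1)$. A child $u'\neq u$ that wins the race for $\X$ also wins it for $Z$. Hence, given that both walks are at $w$, they move to $u$ and $u'$ with probability
\[
  \frac{m_{u'}}{m_w-1}-\frac{m_{u'}}{m_w}=\frac{m_{u'}}{m_w(m_w-1)}.
\]
After that, their results are uniformly distributed on the rows in $u$ and in $u'$, respectively. We bound the distance between the results by the triangle inequality through $\x$. Parting at $w$ then contributes at most
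\[
  \frac{m_w-1}{m_v-1}\sum_{u'\neq u}\frac{m_{u'}}{m_w(m_w-1)}\Bigl(\rho_j+\frac1{m_{u'}}\sum_{\z\in Z\cap u'}\norm{\z-\x}\Bigr)\leq\frac{\rho_j+\rho_{j-1}}{m_v-1}
\]
to the expected distance. The sum over $j$ is at most $R(\X,\x,\x')/(m_v-1)$, and the same argument applies to $\X'$. As $m_v/(m_v-1)\leq2$, we obtain in all cases
\[
  n\,\E\bigl[\norm{\xi(\X)-\xi(\X')}\,\big|\,(\calP_j)_j\bigr]\leq\norm{\x-\x'}+2R(\X,\x,\x')+2R(\X',\x',\x).
\]
Lemma~\ref{lem:crossing} now yields \eqref{eq:onemove}.
\end{proof}

The rule $\xi$ does not depend on $n$. It also handles clouds of different sizes and clouds with weights.

\begin{corollary}\label{cor:weights}
Let $\mu,\nu$ be finitely supported probability measures on $\R^d$, and let $\pi$ be a coupling of them. Then
\[
  \E\norm{\xi(\mu)-\xi(\nu)}\leq\int\Bigl(16+8\ln\frac1{\mu(\{\x\})\,\nu(\{\y\})}\Bigr)\norm{\x-\y}\dd\pi(\x,\y).
\]
In particular, the finitely supported measures whose atoms all have mass at least $1/n$ embed into $L_1$ with distortion at most $16(1+\ln n)$.
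\end{corollary}

\begin{proof}
Suppose first that $\pi=\frac1q\sum_{i=1}^q\delta_{(\x_i,\y_i)}$. Move the points $\x_i$ to $\y_i$ one at a time in a uniformly random order, and apply \eqref{eq:onemove} with $q$ in place of $n$. Just before $\x_i$ is moved, its multiplicity is at least the number of its original copies that have not yet moved. This number is uniform on $[m]$, where $m=q\mu(\{\x_i\})$. The corresponding term $\Lambda$ therefore has mean at most
\[
  \ln q-\tfrac1m\ln m!\leq1+\ln(q/m).
\]
The same holds for $\y_i$ just after the move. This proves the claim for rational $\pi$. In general, approximate $\pi$ by rational probability measures with the same support. For a fixed support, $\xi$ is almost surely locally constant in the weights, so the inequality passes to the limit.
\end{proof}

\begin{corollary}\label{cor:metric}
Let $\calM$ be any metric space, and equip $\calM^n/S_n$ with the matching distance. Then $c_1(\calM^n/S_n)\leq(1+15\ln n)\,c_1(\calM)$.
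\end{corollary}

\begin{proof}
An embedding of $\calM$ into $L_1$ induces a map of multisets with no larger distortion. Every finite subset of $L_1$ is isometric to a subset of some $\ell_1^d$, so Theorem~\ref{thm:main} gives the bound for every finite subset of $\calM^n/S_n$. This suffices, because an ultraproduct of $L_1$ spaces is an $L_1$ space \cite{BL}.
\end{proof}

\subsection{The Optimal Order of the Distortion}

Theorem~\ref{thm:GO} concerns measures with arbitrary weights. We pass to $n$-point clouds by the argument that Giladi, Naor and Schechtman \cite{GNS} applied to the bound of \cite{NS}. Only the upper bound in the next theorem is new.

\begin{theorem}\label{thm:sharp}
For all $n,d\geq2$ and $p\in[1,2]$, we have $c_1(\R^{n\times d}/S_n,\dist_p)=\Theta(\log n)$.
\end{theorem}

\begin{proof}
The upper bound follows from Corollary~\ref{cor:metric}, since $\ell_p$ embeds isometrically into $L_1$ for $p\in[1,2]$ \cite{BL}. For the lower bound we may assume that $d=2$, $p=1$ and $n$ is large.

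Let $k:=\lfloor n^{1/11}\rfloor$, $m:=(k+1)^2$ and $q:=\lfloor n/m\rfloor$. Let $V$ be the space of real functions on $\{0,\dots,k\}^2$ with sum zero, equipped with the transportation norm $\norm{\cdot}_V$. By Theorem~\ref{thm:GO}, $c_1(V)\gtrsim\log n$.

Let $A$ be the set of integer-valued $h\in V$ with $\norm h_V\leq q$. Such a function satisfies $\abs h\leq q$ pointwise, so $q+h$ is the multiplicity function of a cloud with $qm\leq n$ points. After padding with fixed points, this embeds $A$ isometrically into $\R^{n\times2}/S_n$.

Rounding all values but one shows that every element of $V$ is within $2km$ of an integer-valued element. Hence every point of the unit ball of $V$ is within $4km/q\lesssim k^{-6}$ of $A/q$. Let $\mathcal N$ be an $\eta$-net of this ball with $\eta=\kappa m^{-5/2}\gtrsim k^{-5}$, as in Theorem~\ref{thm:GNS}. Replacing each point of $\mathcal N$ by a nearest point of $A/q$ moves it by at most $\eta/4$, which is a map of distortion at most $3$. Therefore $c_1(A)\geq c_1(\mathcal N)/3\geq c_1(V)/6$.
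\end{proof}

\section{Bounding the Embedding Dimension}\label{sec:dimension}

Finitely many samples of $\xi$ do not give a bi-Lipschitz map, since each sample is discontinuous and involves infinitely many scales. In this section we overcome both problems. Running times count arithmetic operations and comparisons on real numbers, roundings to an integer, and roundings to an integer power of $4$ (returning also the exponent).

\begin{theorem}\label{thm:finite}
Let $n\geq2$ and $d\geq1$. There is a map $f:\R^{n\times d}\to\R^M$ with $M=(nd)^{O(1)}$, which can be evaluated in time $(nd)^{O(1)}$, such that for all $\X,\Y\in\R^{n\times d}$,
\[
  \tfrac1{10}\dist(\X,\Y)\leq\norm{f(\X)-f(\Y)}\leq(2+51\ln n)\dist(\X,\Y).
\]
Such a map is produced with probability at least $0.99$ by drawing $(nd)^{O(1)}$ random parameters.
\end{theorem}

\begin{remark}\label{rem:lp}
For fixed $p\in(1,2]$, the space $\ell_p^d$ embeds linearly with distortion $2$ into $\ell_1^{d'}$, with $d'$ proportional to $d$ \cite{FLM,JS}. Applying such a map to each row gives Theorem~\ref{thm:finite} for $\dist_p$, with twice the distortion.
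\end{remark}

The proof has three steps. We first replace $\xi$ by features that split over the levels. We then discretize a single level on a bounded cube. Finally, we let all levels and all cubes share finitely many coordinates.

\subsection{Centroid Features}

Let $S$ be a multiset of at most $n$ points. For a cell $u$, let $m_u$ be the number of points of $S$ in $u$. If $m_u>0$, let $\cc_u$ be their mean, and set $\g_u:=\cc_u-\cc_v$, where $v$ is the parent of $u$. If $m_u=0$, set $\g_u:=0$. We define $F_j(S)$ to be the family, indexed by $u\in\calP_j$, of the $n\times d$ matrices whose first $m_u$ rows equal $\g_u$ and whose other rows vanish.

\begin{proposition}\label{prop:centroid}
Let $\X,\Y\in\R^{n\times d}$. Almost surely,
\begin{equation}\label{eq:clower}
  \dist(\X,\Y)\leq\norm{\Sigma\X-\Sigma\Y}+\sum_{j\in\Z}\norm{F_j(\X)-F_j(\Y)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:cupper}
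  \sum_{j\in\Z}\E\norm{F_j(\X)-F_j(\Y)}\leq17\ln n\cdot\dist(\X,\Y).
\end{equation}
\end{proposition}

\begin{proof}
Use primes for the quantities belonging to $\Y$. Begin at a level that separates all distinct points and pass to lower and lower levels. In each cell, match as many unmatched rows of $\X$ to unmatched rows of $\Y$ as possible. The result is a perfect matching in which every cell $u$ contains exactly $\min(m_u,m'_u)$ matched pairs.

By telescoping, a row $\x$ of $\X$ equals $\frac1n\Sigma\X+\sum_{u\ni\x}\g_u$, where the sum has one cell from each level. The same holds for $\Y$. Subtract these expressions for each matched pair and apply the triangle inequality. The cost of the matching is then at most $\norm{\Sigma\X-\Sigma\Y}$ plus
\[
  \sum_u\Bigl(\min(m_u,m'_u)\norm{\g_u-\g'_u}+(m_u-m'_u)_+\norm{\g_u}+(m'_u-m_u)_+\norm{\g'_u}\Bigr).
\]
This sum equals $\sum_j\norm{F_j(\X)-F_j(\Y)}$, which proves \eqref{eq:clower}.

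For \eqref{eq:cupper}, it again suffices to consider clouds $\X,\X'$ obtained by adding $\x,\x'$ to a common multiset $Z$. Let $u\subset v$ be the cells of levels $j$ and $j-1$ containing $\x$. Counts and means refer to $\X$.

If $j\notin J(\x,\x')$, moving $\x$ to $\x'$ changes no count at these two levels. It shifts $\cc_u$ by $(\x'-\x)/m_u$ and $\cc_v$ by $(\x'-\x)/m_v$. Adding the changes in $u$ and in its siblings gives
\begin{equation}\label{eq:samecell}
  \norm{F_j(\X)-F_j(\X')}=2\Bigl(1-\frac{m_u}{m_v}\Bigr)\norm{\x-\x'}.
\end{equation}
Since $1-m_u/m_v\leq\ln(m_v/m_u)$, these levels contribute at most $2\ln n\,\norm{\x-\x'}$ in total.

If $j\in J(\x,\x')$, we compare both clouds with $Z$. Deleting $\x$ removes one row $\cc_u-\cc_v$. It shifts $\cc_v$ by $(\cc_v-\x)/(m_v-1)$ in the $m_v-1$ remaining rows that involve $\cc_v$, if there are any, and similarly for $\cc_u$. Hence
\[
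  \norm{F_j(\X)-F_j(Z)}\leq2\norm{\cc_u-\x}+2\norm{\cc_v-\x}\leq2\rho_{\X,\x}(\lambda_j)+2\rho_{\X,\x}(\lambda_{j-1}).
\]
These levels therefore contribute at most $2R(\X,\x,\x')+2R(\X',\x',\x)$. We conclude by Lemma~\ref{lem:crossing}, as $2+20/\ln4<17$.
\end{proof}

Because \eqref{eq:clower} holds almost surely, we can afford to modify the features on unlikely events. Let $N:=\max(nd,N_0)$, where $N_0$ is a sufficiently large absolute constant, and set
\[
  \varepsilon:=N^{-4},\qquad\delta:=N^{-5},\qquad a:=4N^7,\qquad K:=16Na,\qquad r_j:=4^{-j}.
\]
Call a cell of level $j-1$ \emph{small} if all its sides have length at most $Nr_j$. Let $F_j^\circ$ be obtained from $F_j$ by setting to zero the matrices of all cells whose parent is not small. Then
\begin{equation}\label{eq:size}
  \norm{F_j^\circ(S)}\leq\min\{N^2r_j,\ n\diam S\}.
\end{equation}

For multisets $S,S'$ of the same size, at most $n$, let $\calG_j$ be the event that each of their points lies in a small cell of level $j-1$ and is farther than $\delta r_j$ from every wall of $\calP_j$. Since $\lambda_j\leq4/r_j$ and $\lambda_{j-1}\geq1/(4r_j)$, this event fails with probability at most $16N\delta+4Ne^{-N/8}$. Define
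\begin{align*}
  D_j^+(S,S')&:=\E\norm{F_j^\circ(S)-F_j^\circ(S')},\\
  D_j^-(S,S')&:=\E\bigl[1_{\calG_j}\norm{F_j(S)-F_j(S')}\bigr].
\end{align*}
Both are invariant under common translations, and $D_j^\pm(r_jS,r_jS')=r_jD_0^\pm(S,S')$.

Suppose that $S$ and $S'$ are split into groups $(S_b,S_b')$ with $\abs{S_b}=\abs{S_b'}$, and that points of different groups always differ by more than $Nr_j$ in some coordinate. Then no small cell of level $j-1$ meets two groups, so
\begin{equation}\label{eq:additive}
  D_j^+(S,S')=\sum_bD_j^+(S_b,S'_b),\qquad D_j^-(S,S')\leq\sum_bD_j^-(S_b,S'_b).
\end{equation}

\begin{lemma}\label{lem:active}
For all $\X,\Y\in\R^{n\times d}$ there is a set $I\subset\Z$ with $\abs I\leq N^3$ such that
\[
  \norm{\Sigma\X-\Sigma\Y}+\sum_{j\in I}D_j^-(\X,\Y)\geq\tfrac12\dist(\X,\Y).
\]
\end{lemma}

\begin{proof}
We have $F_j(\X)=0$ unless two rows of $\X$ are first separated at level $j$. Two points at distance $h>0$ are first separated at a time in $[N^{-3}/h,N/h]$, except with probability at most $N^{-3}+e^{-N}$. These times correspond to a deterministic set of $O(\log N)$ levels. Let $I$ be the union of these sets over the at most $n^2$ pairs of distinct points within $\X$ or within $\Y$. Then $\abs I\leq N^3$. By a union bound, with probability at least $1/2$ the features of both clouds vanish outside $I$ and $\calG_j$ holds for all $j\in I$. Integrate \eqref{eq:clower} over this event.
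\end{proof}

\subsection{Discretizing a Single Level}

\begin{lemma}\label{lem:single}
There is a map $G$ from multisets of at most $n$ points in $[0,K]^d$ to $\R^{M_0}$, with dimension and evaluation time $N^{O(1)}$, that has the following properties.
\begin{enumerate}
  \item $\norm{G(S)}\leq N^2$, and $G(S)=0$ if $\diam S\leq\delta/n$.
  \item Whenever $\abs S=\abs{S'}$,
  \[
    \tfrac12D_0^-(S,S')-\varepsilon\dist(S,S')\leq\norm{G(S)-G(S')}\leq3D_0^+(S,S')+\varepsilon\dist(S,S').
  \]
\end{enumerate}
It is obtained by a random choice that succeeds with probability at least $0.99$.
\end{lemma}

\begin{proof}
We modify $F_0^\circ$ in three ways and then sample.

\emph{Smoothing.} Let $\widetilde F(S):=\delta^{-1}\int_0^\delta F_0^\circ(S+s\one)\dd s$. By translation invariance, $\E\norm{\widetilde F(S)-\widetilde F(S')}\leq D_0^+(S,S')$. On $\calG_0$, the maps $\widetilde F$ and $F_0$ agree at $S$ and at $S'$.

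Only the walls of $\calP_0$ that meet $[-N,K+N+1]^d$ affect $\widetilde F$; let $w$ be their number. Suppose that one point of $S$ moves by a distance $h$. The shifts $s$ for which its old and new positions lie in different cells have measure at most $wh$. For these shifts we use \eqref{eq:size}, and for the others \eqref{eq:samecell}. This shows that $\widetilde F$ is Lipschitz with constant $2+2N^2w/\delta$.

\emph{Hashing.} In each coordinate, give every interval between consecutive walls of $\calP_0$ an independent uniform label in $\Z/N^3\Z$. Label a cell by the sum of the labels of its $d$ sides. Let $H$ be the linear map that adds up the matrices of cells with equal labels. It has $N^3nd$ output coordinates and does not increase norms. Two distinct cells get the same label with probability $N^{-3}$. So, given the partitions, the cells occupied by $S$ or $S'$ all have different labels with probability at least $1/2$.

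\emph{Thresholding.} Let $\Theta(z):=\min\{1,(\norm z/\delta-1)_+\}\,z$. This map is $3$-Lipschitz, vanishes for $\norm z\leq\delta$, and is the identity for $\norm z\geq2\delta$. Put $\Psi:=\Theta\circ H\circ\widetilde F$. By \eqref{eq:size}, $\Psi$ has property 1.

On $\calG_0$, either $F_0(S)=0$ or $\norm{F_0(S)}\geq2\delta$. Indeed, two occupied siblings $u,u'$ are separated by a wall that is farther than $\delta$ from all points, so $\norm{\g_u-\g_{u'}}\geq2\delta$. The same holds for $S'$. Hence, on $\calG_0$ and in the absence of label collisions, $\norm{\Psi(S)-\Psi(S')}=\norm{F_0(S)-F_0(S')}$. It follows that
\[
  \tfrac12D_0^-(S,S')\leq\E\norm{\Psi(S)-\Psi(S')}\leq3D_0^+(S,S').
\]

\emph{Sampling.} Given $U$, the variable $w$ is Poisson with mean at most $8NK$. Redefine $\Psi:=0$ if $w>N^2K$. By the Lipschitz bound and the Poisson tail, this lowers the last expectation by at most $\frac\varepsilon2\dist(S,S')$. Now $\Psi$ is always $B$-Lipschitz for some fixed $B=N^{O(1)}$, and it is specified by a list $\omega$ of $N^{O(1)}$ real numbers. The integrand defining $\widetilde F(S)$ is piecewise constant in $s$, with at most $nw$ breakpoints. Thus $\Psi_\omega(S)$ can be computed with $N^{O(1)}$ arithmetic operations and comparisons.

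Consider the sets
\[
  \{\omega:\norm{\Psi_\omega(S)-\Psi_\omega(S')}>\tau\},
\]
with parameters $(S,S',\tau)$. By Theorem~\ref{thm:VC}, for $T=N^{O(1)}$ independent samples $\omega_1,\dots,\omega_T$, with probability at least $0.99$ the empirical frequency of every such set is within $\varepsilon/(2B)$ of its probability. Integrating over $0\leq\tau\leq B\dist(S,S')$, we see that the empirical mean of $\norm{\Psi(S)-\Psi(S')}$ is within $\frac\varepsilon2\dist(S,S')$ of its expectation, for all $S,S'$. So $G:=\frac1T(\Psi_{\omega_1},\dots,\Psi_{\omega_T})$ has both properties.
\end{proof}

\subsection{Combining All Levels}

We place copies of $G$ in large cubes at every level. Within a level, coordinates are assigned by sorting the occupied cubes. Different levels are kept apart by the number of occupied cubes.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $j\in\Z$ and $t\in[2N]$, consider the grid of half-open cubes of side $Kr_j$, shifted by $\frac t{2N}Kr_j\one=8atr_j\one$. Let $\gap_{j,t}(\X)$ be the least distance from a row of $\X$ to a face of this grid, and set
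\[
  \chi_{j,t}(\X):=\min\Bigl\{1,\Bigl(\frac{\gap_{j,t}(\X)}{ar_j}-1\Bigr)_+\Bigr\}.
\]
This function is $1/(ar_j)$-Lipschitz with respect to $\dist$. Each of the $nd$ entries of $\X$ is closer than $4ar_j$ to a face for at most one $t$. Hence
\begin{equation}\label{eq:half}
  \gap_{j,t}(\X)\geq4ar_j\quad\text{for at least half of all }t\in[2N].
\end{equation}

Let $k=k_{j,t}(\X)\in[n]$ be the number of occupied cubes, and sort these cubes lexicographically. Let $S_1,\dots,S_k$ be their contents, after each cube has been translated and rescaled to $[0,K)^d$. With $\mathbf e_k$ the $k$-th unit vector of $\R^n$, define
\[
  \Phi_{j,t}(\X):=r_j\,\chi_{j,t}(\X)\;\mathbf e_k\otimes\bigl(G(S_1),\dots,G(S_k),0,\dots,0\bigr)\in\R^n\otimes\R^{nM_0}.
\]
Note that $\norm{\Phi_{j,t}}\leq N^3r_j$. Let $L:=\lceil\log_4(NK/\delta)\rceil=O(\log N)$ and
\[
  f(\X):=\Bigl(\Sigma\X,\ \Bigl(\frac1{2N}\sum_{j\equiv\ell\bmod L}\Phi_{j,t}(\X)\Bigr)_{\ell\in[L],\,t\in[2N]}\Bigr).
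\]

\emph{Dimension and running time.} We claim that
\begin{equation}\label{eq:monotone}
  \Phi_{j,t}(\X)\neq0\ \text{ and }\ j'\geq j+L\quad\Longrightarrow\quad k_{j',t}(\X)>k_{j,t}(\X).
\end{equation}
Indeed, since $\chi_{j,t}(\X)>0$, rows in different cubes of level $j$ are more than $2ar_j$ apart. By Lemma~\ref{lem:single}, some cube of level $j$ contains two rows more than $\delta r_j/n$ apart. The cubes of level $j'$ have diameter $dKr_{j'}\leq\delta r_j/n$, so they partition the rows strictly more finely. This proves \eqref{eq:monotone}.

Consequently, for each $t$ at most $nL$ of the terms $\Phi_{j,t}(\X)$ are nonzero. A nonzero term requires two rows at a distance in $[\delta r_j/n,dKr_j]$, so only $O(n^2L)$ levels need to be inspected. Thus $f$ is well defined and computable in time $N^{O(1)}$. It has $d+2NLn^2M_0=N^{O(1)}$ coordinates.

\emph{Estimates for one level.} Fix $\X,\Y$ with $W:=\dist(\X,\Y)>0$. Write $D_j^\pm:=D_j^\pm(\X,\Y)$ and $\Gamma_{j,t}:=\Phi_{j,t}(\X)-\Phi_{j,t}(\Y)$. Call $j$ \emph{coarse} if $W\leq ar_j/2$, and \emph{fine} otherwise. The fine levels satisfy $\sum r_j\leq8W/(3a)$. By the bound on $\norm{\Phi_{j,t}}$ and by \eqref{eq:size},
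\begin{equation}\label{eq:fine}
  \sum_{j\text{ fine}}\norm{\Gamma_{j,t}}\leq2\varepsilon W,\qquad\sum_{j\text{ fine}}D_j^-\leq\varepsilon W.
\end{equation}

Let $j$ be coarse. If $\chi_{j,t}$ vanishes at both clouds, then $\Gamma_{j,t}=0$. Otherwise all $2n$ points are farther than $ar_j/2$ from the faces, and an optimal matching pairs rows within cubes. The two clouds then occupy the same cubes with the same counts. The distances between the corresponding parts add up to $W$, and \eqref{eq:additive} applies to these parts. Lemma~\ref{lem:single} and the Lipschitz bound for $\chi_{j,t}$ give
\begin{equation}\label{eq:termupper}
  \norm{\Gamma_{j,t}}\leq3D_j^++\varepsilon W+N^3W/a\leq3D_j^++2\varepsilon W.
\end{equation}
If $t$ is as in \eqref{eq:half}, then $\chi_{j,t}$ equals one at both clouds, and we also get
\begin{equation}\label{eq:termlower}
  \norm{\Gamma_{j,t}}\geq\tfrac12D_j^--\varepsilon W.
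\end{equation}

\emph{The upper Lipschitz bound.} For each $t$, at most $2nL$ of the $\Gamma_{j,t}$ are nonzero. Also $\sum_jD_j^+\leq17W\ln n$ by \eqref{eq:cupper}. From \eqref{eq:fine} and \eqref{eq:termupper},
\[
  \norm{f(\X)-f(\Y)}\leq W+51W\ln n+(4nL+2)\varepsilon W\leq(2+51\ln n)W.
\]

\emph{The lower Lipschitz bound.} If $j$ is coarse and $\Gamma_{j,t}\neq0$, then $\Gamma_{j,t}$ lies in the block $\mathbf e_k\otimes\R^{nM_0}$, where $k=k_{j,t}(\X)=k_{j,t}(\Y)$. Let $j<j'$ be two such levels that are congruent modulo $L$. Apply \eqref{eq:monotone} to a cloud at which $\Phi_{j,t}$ is nonzero. It shows that $\Gamma_{j,t}$ and $\Gamma_{j',t}$ lie in different blocks. So there is no cancellation among the coarse terms, and by \eqref{eq:fine},
\[
  \norm{f(\X)-f(\Y)}\geq\norm{\Sigma\X-\Sigma\Y}+\frac1{2N}\sum_{t=1}^{2N}\ \sum_{j\text{ coarse}}\norm{\Gamma_{j,t}}-2\varepsilon W.
\]
Keep only the levels in the set $I$ of Lemma~\ref{lem:active}. By \eqref{eq:half}, \eqref{eq:termlower} and \eqref{eq:fine}, the right-hand side is at least
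\[
  \norm{\Sigma\X-\Sigma\Y}+\frac14\sum_{j\in I}D_j^--(N^3+3)\varepsilon W\geq\frac W8-\frac{2W}N\geq\frac W{10}.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

\paragraph{Near neighbor search.}
For the earth mover's distance in high dimension, the best approximation known to us with nearly linear space is $\widetilde O(\log n)$, obtained in \cite{JWZ} by data-dependent hashing. Our embedding removes both the $\log\log n$ factors and the dependence on the data.

\begin{corollary}
Fix $p\in[1,2]$ and $\gamma\in(0,1)$, and let $n\geq2$. For $m$ clouds in $\R^{n\times d}$ and a radius $r>0$, there is a randomized data structure of size $m^{1+\gamma}(nd)^{O(1)}$ and query time $m^\gamma(nd)^{O(1)}$ with the following property. If some stored cloud is within $\dist_p$-distance $r$ of the query, then with probability at least $0.9$ it returns one within distance $O(\gamma^{-1}\log n)\,r$.
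\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:finite} and Remark~\ref{rem:lp}. Then use locality-sensitive hashing in $\ell_1^M$, which has approximation $O(1/\gamma)$, size $m^{1+\gamma}M^{O(1)}$ and query time $m^\gamma M^{O(1)}$ \cite{IM,DIIM}.
\end{proof}

\paragraph{Persistence diagrams.}
Regard a persistence diagram as a finite multiset of bounded intervals. In the $1$-Wasserstein distance between diagrams, matching $[b,e]$ with $[b',e']$ costs $\abs{b-b'}+\abs{e-e'}$, and leaving an interval unmatched costs its length. For diagrams with at most $n$ points, the sliced Wasserstein distance of \cite{CCO} is an $L_1$ metric that was shown there to approximate this distance within a factor $O(n^2)$.

\begin{corollary}
Persistence diagrams with at most $n$ points, under the $1$-Wasserstein distance, satisfy $c_1\leq1+15\ln n$.
\end{corollary}

\begin{proof}
Send each interval to its indicator function in $L_1(\R)$, and pad each diagram to $n$ points with the zero function. The distance between two indicators is the smaller of $\abs{b-b'}+\abs{e-e'}$ and the sum of the two lengths. So this map is an isometry into $L_1(\R)^n/S_n$, and Corollary~\ref{cor:metric} applies.
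\end{proof}

\section{Conclusions}

We showed that clouds of $n$ points under the matching distance embed into $L_1$ with distortion $O(\log n)$, regardless of the dimension and of the spread of the points. This order is optimal in every dimension $d\geq2$. It is attained by a simultaneous coupling of all clouds, and also by a map into $\ell_1^M$ of polynomial dimension and running time.

Several questions remain. Our dimension $M$ is a polynomial of high degree, while injectivity alone needs at most $(2n-1)d$ coordinates \cite{DWTLB}. We do not know whether distortion $O(\log n)$ is possible with $M$ close to $nd$. For measures with $n$ atoms of arbitrary mass, Corollary~\ref{cor:weights} depends on the smallest mass, and a bound in terms of $n$ alone would be of interest. Finally, our proofs move one point at a time and add up the costs. This is specific to $\mathrm W_1$, and we make no claim about the quadratic distance studied in \cite{DWTLB}.

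\begin{thebibliography}{DWTLB25}

\bibitem[AIK08]{AIK} A.~Andoni, P.~Indyk and R.~Krauthgamer. Earth mover distance over high-dimensional spaces. In \emph{Proc.\ SODA}, 2008.

\bibitem[BDIRW20]{BDIRW} A.~Backurs, Y.~Dong, P.~Indyk, I.~Razenshteyn and T.~Wagner. Scalable nearest neighbor search for optimal transport. In \emph{Proc.\ ICML}, 2020.

\bibitem[BHS25]{BHS} R.~Balan, N.~Haghani and M.~Singh. Permutation-invariant representations with applications to graph deep learning. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 2025.

\bibitem[BI14]{BI} A.~Ba\v{c}kurs and P.~Indyk. Better embeddings for planar earth-mover distance over sparse sets. In \emph{Proc.\ SoCG}, 2014.

\bibitem[BL00]{BL} Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis, Vol.~1}. American Mathematical Society, 2000.

\bibitem[CCO17]{CCO} M.~Carri\`ere, M.~Cuturi and S.~Oudot. Sliced Wasserstein kernel for persistence diagrams. In \emph{Proc.\ ICML}, 2017.

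\bibitem[Cha02]{Charikar} M.~Charikar. Similarity estimation techniques from rounding algorithms. In \emph{Proc.\ STOC}, 2002.

\bibitem[CJLW22]{CJLW} X.~Chen, R.~Jayaram, A.~Levi and E.~Waingarten. New streaming algorithms for high dimensional EMD and MST. In \emph{Proc.\ STOC}, 2022.

\bibitem[DIIM04]{DIIM} M.~Datar, N.~Immorlica, P.~Indyk and V.~Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In \emph{Proc.\ SoCG}, 2004.

\bibitem[DWTLB25]{DWTLB} N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy and R.~Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

\bibitem[Enf69]{Enflo} P.~Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark.\ Mat.}, 8, 1969.

\bibitem[FLM77]{FLM} T.~Figiel, J.~Lindenstrauss and V.~Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.}, 139, 1977.

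\bibitem[FRT04]{FRT} J.~Fakcharoenphol, S.~Rao and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J.\ Comput.\ System Sci.}, 69, 2004.

\bibitem[GJ95]{GJ} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem[GNS12]{GNS} O.~Giladi, A.~Naor and G.~Schechtman. Bourgain's discretization theorem. \emph{Ann.\ Fac.\ Sci.\ Toulouse Math.}, 21, 2012.

\bibitem[GO26]{GO} C.~Gartland and M.~Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

\bibitem[IM98]{IM} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In \emph{Proc.\ STOC}, 1998.

\bibitem[IT03]{IT} P.~Indyk and N.~Thaper. Fast image retrieval via embeddings. In \emph{Workshop on Statistical and Computational Theories of Vision}, 2003.

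\bibitem[JS82]{JS} W.~B.~Johnson and G.~Schechtman. Embedding $\ell_p^m$ into $\ell_1^n$. \emph{Acta Math.}, 149, 1982.

\bibitem[JWZ24]{JWZ} R.~Jayaram, E.~Waingarten and T.~Zhang. Data-dependent LSH for the earth mover's distance. In \emph{Proc.\ STOC}, 2024.

\bibitem[KN06]{KN} S.~Khot and A.~Naor. Nonembeddability theorems via Fourier analysis. \emph{Math.\ Ann.}, 334, 2006.

\bibitem[KT02]{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J.\ ACM}, 49, 2002.

\bibitem[LA19]{LA} C.~T.~Li and V.~Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. Preprint, 2019.

\bibitem[LP17]{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[MN11]{MN} J.~Matou\v{s}ek and A.~Naor, editors. Open problems on embeddings of finite metric spaces. Problem collection, revised 2011.

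\bibitem[NS07]{NS} A.~Naor and G.~Schechtman. Planar earthmover is not in $L_1$. \emph{SIAM J.\ Comput.}, 37, 2007.

\bibitem[NWS26]{NWS} J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

\bibitem[VC71]{VC} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab.\ Appl.}, 16, 1971.

\end{thebibliography}

\appendix

\section{Background Results}\label{app}

Mecke's formula \cite[Theorem~4.1]{LP} states that a Poisson process $\Pi$ with $\sigma$-finite nonatomic intensity measure $\nu$ satisfies
\[
  \E\sum_{z\in\Pi}\phi(z,\Pi)=\int\E\,\phi(z,\Pi\cup\{z\})\dd\nu(z)
\]
for every measurable $\phi\geq0$.

An $\eta$-net is a maximal $\eta$-separated subset. The following form of Bourgain's discretization theorem is used only for the lower bound in Theorem~\ref{thm:sharp}.

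\begin{theorem}[\cite{GNS}]\label{thm:GNS}
There is an absolute constant $\kappa>0$ with the following property. If $V$ is a normed space of dimension at most $m$, and $\mathcal N$ is an $\eta$-net of its unit ball with $\eta\leq\kappa m^{-5/2}$, then $c_1(\mathcal N)\geq\frac12c_1(V)$.
\end{theorem}

The last result is used in the proof of Lemma~\ref{lem:single}.

\begin{theorem}[\cite{GJ,VC}]\label{thm:VC}
Consider a family of subsets of $\R^m$ indexed by $k$ real parameters. Suppose that membership can be decided from the point and the parameters by an algorithm using at most $s$ arithmetic operations and comparisons. Then the family has VC dimension $O(ks)$. Consequently, for every probability distribution on $\R^m$ and every $\eta\in(0,\frac12)$, an independent sample of size $(ks/\eta)^{O(1)}$ has the following property with probability at least $0.99$: the empirical frequency of every set in the family is within $\eta$ of its probability.
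\end{theorem}

\end{document}
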